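# One Bit per Sample: The Exact Local Rate of Certified Identification for Generic Single-Input Systems with a Fixed Quantizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case error bounds for linear systems identified from quantized data typically stop at a floor proportional to the quantization step. We study what can be certified when the state quantizer is fixed but the cloud chooses real-valued inputs by feedback. The plant is noise-free and generic, the quantizer acts componentwise with nonzero thresholds, and the experiment is bounded and starts from a sufficiently small prior ball. Consider a single-input plant with poles $\lambda_1,\dots,\lambda_n$. If the product of its unstable poles has modulus below 2, the joint uncertainty in the model and current state can be made $O(2^{-rt})$, and the supremum of such $r$ solves
$$n(n+1)\,r+\sum_j\max\{0,\ r+\log_2|\lambda_j|\}=1 .$$
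This rate does not depend on the word-length. If the modulus exceeds 2, every bounded experiment leaves a permanent worst-case floor in the model error and in the guaranteed cost. For generic plants with $m$ inputs and one unstable pole, the critical modulus is $\min(m,n)+1$.

## I. Introduction

A small robot that cannot identify its own dynamics can send quantized measurements to a remote computer, which returns a controller and a performance guarantee. Ataei, Maity and Goswami [1] made this pipeline certifiable. They bound the least-squares error using only the quantized data and the resolution, and design a guaranteed cost controller for the resulting ball of models. With $b$-bit data the ball has radius of order $2^{-b}$, and this radius does not vanish with more data. This leaves two basic questions. Can a better experiment and estimator remove the floor? If so, how does their speed depend on the word-length?

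Earlier work treats related settings. Delchamps [2], [3] introduced the idea of using feedback to extract fine state information from a fixed quantizer. His plants are known and at most mildly unstable, and the constant 2 already appears there for scalar plants. Worst-case identification by steering an output onto a threshold has been developed for finite impulse response models [4], [5]. Data-rate theorems give exact exponential rates when the plant is known and the encoder can be designed [6], [7]. Recent work on unknown plants also designs or adapts the quantizer [8]–[10]. Set-membership estimation converges at rate $\tilde O(1/t)$ under random bounded disturbances, but uses exact states [11]. To our knowledge, neither the optimal exponent nor the condition for a floor was known for an unknown state-space model behind a fixed quantizer.

Our contributions concern generic noise-free plants, nonzero thresholds, exactly applied inputs and bounded experiments.

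(i) Starting from a small prior ball, we construct experiments whose deterministic error bound decays exponentially, even with one bit per state component. For open-loop stable plants the prior need not be small.

(ii) We bound the rate of every experiment, and show that sufficiently unstable plants have a floor at every word-length. For single-input plants these limits match (i). For several inputs, the condition for a floor is sharp when there is one unstable pole.

(iii) We transfer both conclusions to the guaranteed cost certificate of [1].

The mechanism is as follows. Once the uncertainty is small, a component is informative only when it lies near a threshold. One input can keep only one component per step there on average, so the link delivers one useful bit per sample. To use that bit fully we borrow the Steiner potential of Liu, Paes Leme and Schneider [12].

Section II states the problem. Section III constructs the experiments and Section IV proves the limits. Section V treats guaranteed cost control, Section VI gives examples, and Section VII concludes.

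*Notations:* Logarithms are in base 2 and $s^+=\max\{s,0\}$. Norms are Euclidean or Frobenius, $\mathbb B$ is the closed unit ball, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. Eigenvalues are ordered by decreasing modulus. Positive constants $c,C$ may change from line to line.

## II. Problem Statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t=Gz_t,\qquad G=[A\ \ B],\quad z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m,$$
where $G$ and $x_0$ are unknown. Let $p=n(n+m)$ and $q=\min(m,n)$. With $\lambda_j$ the eigenvalues of $A$, define
$$H_G(r)=pr+\sum_{j=1}^n\big(r+\log|\lambda_j|\big)^+,\qquad h_G=H_G(0). \tag{1}$$

Component $i$ of the state has a finite nonempty set of thresholds $\mathcal T_i$. The quantized state $\tilde x_t$ reports which of the inequalities $x_{t,i}\ge\tau$, $\tau\in\mathcal T_i$, hold.

**Assumption 1.** No threshold equals zero.

This covers rounding to the nearest multiple of a step, and the quantizer of [1] for almost every range.

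### A. Experiments and Uncertainty

A *prior* is a bounded open set $\Omega$ of pairs $(G,x_0)$. An *experiment* is a sequence of maps $u_t=\pi_t(\tilde x_0,\dots,\tilde x_t)$. It is *$M$-bounded* if $\|z_t\|\le M$ for all $t$ and all pairs in $\Omega$, and *bounded* if this holds for some $M$. Unlike in [1], the cloud chooses the inputs and therefore knows them. Remark 1 treats input rounding.

**Definition 1.** A pair $(G',x_0')\in\Omega$ is *consistent* at time $t$ if it produces the observed record $\tilde x_0,\dots,\tilde x_t$. Over the consistent pairs, let $\rho_t$ be the diameter of the set of models $G'$, and let $\delta_t\ge\rho_t$ be the diameter of the set of pairs $(G',x_t')$.

Up to a factor of two, $\rho_t$ is the smallest valid bound on the identification error. The quantity $\delta_t$ also covers the current state, which is needed to evaluate a guaranteed cost $x_t^\top Px_t$.

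**Definition 2.** A rate $r>0$ is *achievable at* $G_0$ if, for some prior $\Omega\ni(G_0,0)$ and some bounded experiment, $\delta_t\le C2^{-rt}$ for all $t$ and all pairs in $\Omega$. The supremum of the achievable rates is $r^*(G_0)$.

### B. Generic Plants

The *probe sets* are the singletons $\{i\}$, $1\le i\le n$, and the set $\{1,\dots,q\}$.

**Definition 3.** A plant is *generic* if the following hold.

- **(G1)** $(A,B)$ is controllable, and $A$ has no eigenvalue of modulus 0 or 1. For each probe set $J$, the submatrices of $B$, $A^{-1}B$ and $(I-A)^{-1}B$ formed by the rows in $J$ and the first $|J|$ columns are invertible.
- **(G2)** For every vector $y\ne0$ and scalar $\gamma$, the equation $(A^ty)_i=\gamma$ holds for at most $n$ pairs $(t,i)$ with $t\ge0$.
- **(G3)** For every $L$, each trajectory $x_0,\dots,x_L$ has at most $n+mL$ entries with $x_{t,i}\in\mathcal T_i$.

**Lemma 1.** Lebesgue-almost every plant is generic.

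*Proof.* Condition (G1) fails only inside a proper algebraic set.

For (G2), fix $n+1$ distinct pairs $(t_k,i_k)$. Form the square matrix whose $k$-th row is row $i_k$ of $A^{t_k}$ followed by a 1. It suffices that its determinant be a nonzero polynomial in $A$. For $A=Y\operatorname{diag}(\lambda)Y^{-1}$, this determinant times $\det Y$ equals $\det[\,Y_{i_kj}\lambda_j^{t_k}\ \ 1\,]$. The $(n+1)!$ terms of the latter are distinct monomials in $(Y,\lambda)$, so they do not cancel.

For (G3), fix $L$, a set of $n+mL+1$ pairs $(t,i)$, and thresholds $\tau_{t,i}$. Let $E$ be the semialgebraic set of plants having a trajectory that attains these values. For any $G$, a dimension count gives a nontrivial relation $\sum g_{t,i}x_{t,i}=0$ on these entries, valid for all its trajectories.

For $\mu>0$ and $Y=\operatorname{diag}(y)\succ0$, let $G_{\mu,y}=[\mu^{-1}Y^{-1}AY\ \ Y^{-1}B]$. If $x_t$ is a trajectory of $G_{\mu,y}$, then $\mu^tYx_t$ is one of $G$. Hence $G_{\mu,y}\in E$ forces
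$$\sum g_{t,i}\,\tau_{t,i}\,\mu^ty_i=0 .$$
By Assumption 1 this polynomial in $(\mu,y)$ is nonzero. By Fubini's theorem, $\{G:G_{\mu,y}\in E\}$ is null for some $(\mu,y)$. Since $G\mapsto G_{\mu,y}$ is a linear isomorphism, $E$ is null. A countable union finishes the proof. ∎

## III. Identification at an Exponential Rate

**Theorem 1 (Achievability).** Let $G_0$ be generic.

(a) Every $r>0$ with $H_{G_0}(r)<1$ is achievable at $G_0$.

(b) If $h_{G_0}<\log(q+1)$, some positive rate is achievable at $G_0$.

Throughout this section $G_0=[A\ \ B]$, and we fix one threshold $\tau_i\in\mathcal T_i$ for each $i$. We first solve a linearized search problem and then run its solution on the true plant.

### A. Probes

For a large integer $L$, let $N=L+3n$ and $W=\{2n+1,\dots,2n+L\}$. For a probe set $J$, a *$J$-probe* is a trajectory $\bar z_t=(\bar x_t,\bar u_t)$ of $G_0$ with
$$\bar x_0=\bar x_N=0,\qquad \bar x_{t,i}=\tau_i\quad(t\in W,\ i\in J).$$
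By (G1) there is an equilibrium whose components in $J$ are the $\tau_i$. The *base probe* moves to it in $n$ steps, rests there until the end of $W$, and returns in $n$ steps. The $J$-probes form an affine space. We use only the unit ball $\mathcal P_J$ around the base probe, so $\max_t\|\bar z_t\|$ is bounded independently of $L$.

A perturbation $v=(\Delta,e_0)\in\mathbb R^{p+n}$ of the model and state evolves to first order by
$$e_{t+1}=Ae_t+\Delta\bar z_t. \tag{2}$$
Define the linear maps $\ell_{t,i}(v)=e_{t,i}$ and $Fv=(\Delta,e_N)$. Let $C_L$ bound the norms of all the $\ell_{t,i}$. The next lemma says that almost every step of a suitable probe sees a given perturbation.

**Lemma 2.** There is $c_L>0$ such that, for every $v=(\Delta,e_0)$:

(a) For some $i$ and some probe in $\mathcal P_{\{i\}}$, we have $|\ell_{t,i}(v)|\ge c_L\|v\|$ for all but at most $n$ times $t\in W$.

(b) For some probe in $\mathcal P_{\{1,\dots,q\}}$, we have $\min_{i\le q}|\ell_{t,i}(v)|\ge c_L\|e_0\|$ for all but at most $qn$ times $t\in W$.

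*Proof.* Fix $J$ and $i\in J$, and define the seminorm $|v|_{t,i}=\max_{\mathcal P_J}|\ell_{t,i}(v)|$. Suppose it vanishes at $n+1$ times in $W$. Since $\ell_{t,i}(v)$ is affine in the probe, it then vanishes at these times for every $J$-probe.

Take any trajectory $z$ of $G_0$ from 0 to 0 in $n+1$ steps, and put $g=\sum_{k=0}^nA^{n-k}\Delta z_k$. Adding $z$ to a probe, starting at time $s\in\{0,\dots,n\}$, gives another probe. It changes $\ell_{t,i}(v)$ by $(A^{t-s-n-1}g)_i$. These $n+1$ numbers vanish, so $g=0$ by (G2).

Thus all $(n+1)$-step trajectories from 0 to $x$ produce the same final deviation in (2), when that deviation starts at zero. It equals $Dx$ for a matrix $D$ determined by $\Delta$. Take an $n$-step trajectory from 0 to $x$. Preceding it by an idle step shows that its deviation is $Dx$. Following it instead by a step with input $u$ gives
$$D(Ax+Bu)=ADx+\Delta\begin{bmatrix}x\\u\end{bmatrix}\quad\text{for all }x,u. \tag{3}$$
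Hence $e_t=A^te_0+D\bar x_t$ along every probe. On the base probe $D\bar x_t$ is constant over $W$, so (G2) gives $e_0=0$.

Suppose also that $J=\{i\}$, and let $\beta$ be the first column of $B$. By (G1), the closed-loop map $y\mapsto Ay-\beta(Ay)_i/\beta_i$ is a bijection of $\{y_i=0\}$. With controllability, this shows that for each $t\in W$ the state $\bar x_t$ ranges over the whole hyperplane $\{x_i=\tau_i\}$. Row $i$ of $D$ vanishes on this hyperplane. Since $\tau_i\neq0$, that row is zero. If this happens for every $i$, then $D=0$, and (3) gives $v=0$.

Consequently, for any $(n+1)$-element sets $W_1,\dots,W_n\subset W$, the singleton seminorms satisfy
$$\max_i\max_{t\in W_i}|v|_{t,i}\ge c\|v\|,$$
because the left side is a norm. Likewise, for $J=\{1,\dots,q\}$ and each $i\in J$, we have $\max_{t\in W_i}|v|_{t,i}\ge c\|e_0\|$. There are finitely many choices of these sets, so (a) and (b) hold with the seminorms in place of $|\ell_{t,i}(v)|$.

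Finally, consider an affine function $f$ on a ball of fixed dimension. The fraction of the ball where $|f|<\kappa\max|f|$ tends to zero with $\kappa$, uniformly in $f$. A union bound therefore gives one probe with $|\ell_{t,i}(v)|\ge\kappa|v|_{t,i}$ for all $t\in W$ and $i\in J$, where $\kappa>0$ does not depend on $v$. ∎

### B. The Linearized Search

During a $J$-probe, a *query* at time $t\in W$ chooses levels $\gamma_{t,i}$ and learns, for each $i\in J$, whether $e_{t,i}\ge\gamma_{t,i}$. A *plan* is a finite decision tree that runs probes one after another, choosing probes and levels from earlier answers. We record answers as closed half-spaces, so the set of possible vectors $(\Delta,e)$ stays compact and convex. A branch stops if this set becomes empty.

For a compact convex $S\subset\mathbb R^k$, let $\Phi(S)=\operatorname{vol}(S+\mathbb B)$, as in [12]. We use one elementary fact. If a convex body $\mathcal C\subset\mathbb R^k$ has width $\omega$ in some direction, then every section orthogonal to that direction has area at most
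$$k\operatorname{vol}(\mathcal C)/\omega. \tag{4}$$
Indeed, $\mathcal C$ contains two cones over the section whose heights sum to $\omega$.

**Lemma 3.** Suppose that in each of $l$ rounds we may query $j$ given nonzero functionals, and that $S$ has width at least $\omega$ in each of their directions. The levels can be chosen so that the remaining set $S'$ always satisfies
$$\Phi(S')\le\big((j+1)^{-l}+jlk/\omega\big)\Phi(S).$$

*Proof.* Start with the body $\mathcal C=S+\mathbb B$. In each round, choose the levels successively so that the $j+1$ regions
$$\{\ell_1\ge\gamma_1\},\quad\{\ell_1\le\gamma_1,\ \ell_2\ge\gamma_2\},\quad\dots,\quad\{\ell_1\le\gamma_1,\dots,\ell_j\le\gamma_j\}$$
divide the current body into equal volumes. The answers select one convex part, which becomes the next body. A point of $S'+\mathbb B$ lies either in the last body, or in $\mathcal C$ within distance 1 of a queried hyperplane on its rejected side. By (4), each of these $jl$ slabs has volume at most $k\Phi(S)/\omega$. ∎

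**Lemma 4.** Suppose that initially $v\in\mathbb B$.

(a) If $r>0$ and $H_{G_0}(r)<1$, there are $L$ and $C$ such that, for each $k$, a plan of duration $kN$ confines the final vector $(\Delta,e)$ to a set of diameter at most $C2^{-rkN}$.

(b) If $h_{G_0}<\log(q+1)$, then for each $\theta>0$ some plan confines it to a set of diameter at most $\theta$.

*Proof.* We first show that for $r\ge0$, uniformly in $S$ and the probe,
$$\Phi(2^{rN}FS)\le2^{H_{G_0}(r)N+o(N)}\,\Phi(S)\qquad(L\to\infty). \tag{5}$$
A maximal 1-separated subset of $S$ shows that $C\Phi(S)$ unit balls cover $S$. Hence the left side is at most $C\Phi(S)\prod_j\max\{1,2^{rN}\sigma_j(F)\}$. Let $\Pi_-$ and $\Pi_+$ be the stable and unstable spectral projections of $A$. Then
$$e_N=A^N\Big(e_0+\sum_{t<N}A^{-1-t}\Pi_+\Delta\bar z_t\Big)+\sum_{t<N}A^{N-1-t}\Pi_-\Delta\bar z_t .$$
Both sums are bounded by $C\|\Delta\|$, independently of $L$. Thus $F=F_1\operatorname{diag}(I_p,A^N)F_2$ with uniformly bounded $F_1,F_2$. Now (5) follows from Yamamoto's theorem, $\sigma_j(A^N)^{1/N}\to|\lambda_j|$ [13, §3.3].

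(a) Choose $L$ so that the factor in (5) is at most $2^{L-n-1}$. Let $S_k$ be the set of possible vectors after $k$ probes, multiplied by $2^{rkN}$.

If $\operatorname{diam}S_k\ge\Lambda$, apply Lemma 2(a) to the difference of two farthest points. This gives $L-n$ queries in directions of width at least $c_L\Lambda/C_L$. For a large enough constant $\Lambda$, Lemma 3 multiplies $\Phi$ by at most $2^{n+1-L}$. Therefore $\Phi(S_{k+1})\le\Phi(S_k)$.

If $\operatorname{diam}S_k<\Lambda$, run any probe. Then (5) bounds $\Phi(S_{k+1})$ by a constant. So $\Phi(S_k)$ is bounded in $k$. Since $\operatorname{diam}S\le C\Phi(S)$ for convex $S$, the claim follows.

(b) Take $r=0$, and choose $L$ so that the factor in (5) is at most $\frac14(q+1)^{L-qn}$. Let $S_\Delta$ and $S_e$ be the two projections of the current set $S$. The set $S_\Delta$ never grows. We use two kinds of step.

If $\operatorname{diam}S_e\ge\Lambda$, with $\Lambda$ a large constant, then Lemmas 2(b) and 3 and the bound (5) give a probe that at least halves $\Phi(S)$.

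If $\operatorname{diam}S_e<\Lambda$ but $\operatorname{diam}S\ge\Lambda'$, Lemma 2(a) gives a query functional $\ell'(\Delta)+\ell''(e_0)$ that varies by at least $c_L\Lambda'$ on $S$. Its second term varies by at most $C_L\Lambda$. One query therefore compares $\ell'(\Delta)$ with any chosen level, up to an error $C_L\Lambda$. Choose the level that bisects the volume of $S_\Delta+\mathbb B$. By (4), $\Phi(S_\Delta)$ is multiplied by at most
$$\frac12+\frac{pC_L(\Lambda+1)}{c_L\Lambda'-C_L\Lambda}\le\frac34$$
for a large enough constant $\Lambda'$.

Both potentials are bounded below on nonempty sets. So each branch has finitely many steps of the second kind, and every run of steps of the first kind is finite. Each nonempty branch thus ends with $\operatorname{diam}S<\Lambda'$, and the tree is finite by König's lemma. Start from the ball of radius $\Lambda'/\theta$ and rescale. ∎

### C. Running a Plan on the True Plant

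*Proof of Theorem 1.* Fix a plan with final diameter at most $\theta$. Let $\Omega$ be the open ball of radius $\varepsilon$ around $(G_0,0)$. Below, $o(1)$ refers to $\varepsilon\to0$ with the plan fixed.

The experiment runs in epochs. At the start of an epoch, which we call time 0, the cloud knows $\hat G$ and $s\le\varepsilon$ such that $\|(G-\hat G,x_0)\|\le s$ for every consistent plant $G$ and its current state. In particular $\|\hat G-G_0\|\le2\varepsilon$. Initially $\hat G=G_0$ and $s=\varepsilon$.

The cloud simulates $\hat x_{t+1}=\hat G\hat z_t$, where $\hat z_t=(\hat x_t,u_t)$ and $\hat x_0=0$. It applies the input $\bar u_t$ of the current probe, with one change. If the plan has a query at time $t+1$, the first $|J|$ entries of the input are adjusted so that
$$\hat x_{t+1,i}=\tau_i-s\gamma_{t+1,i}\qquad(i\in J).$$
This is possible by (G1). It is causal because the levels depend only on earlier answers.

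Put $\Delta=(G-\hat G)/s$ and $e'_t=(x_t-\hat x_t)/s$, so that $v=(\Delta,e_0')\in\mathbb B$. With $A_G$ the true state matrix, we have exactly
$$e'_{t+1}=A_Ge'_t+\Delta\hat z_t. \tag{6}$$
At a query, $x_{t,i}\ge\tau_i$ holds if and only if $e'_{t,i}\ge\gamma_{t,i}$. The cloud gives this bit to the plan as its answer.

The tree is finite. Induction on $t$ therefore gives $\hat z_t-\bar z_t=o(1)$ and $e'_t-e_t=o(1)$, uniformly over branches and over $v\in\mathbb B$, where $e_t$ solves (2) from $v$. Hence $v$ violates the half-spaces of the followed branch by at most $o(1)$. By compactness, for small $\varepsilon$ those closed half-spaces have nonempty intersection with $\mathbb B$, and $v$ is within $o(1)$ of that intersection.

At the end of the plan, $(G,x)$ is thus within $2\theta s$ of a known point $(\hat G^+,\hat x^+)$. Probes end at the origin, so this point is $(G_0,0)+o(1)$. Use $n$ more steps, with inputs of size $o(1)$, to steer the model $\hat G^+$ from $\hat x^+$ to zero. By the same error equation, this multiplies the radius by at most $C_0=2+\|A^n\|$. The next epoch starts with radius $2C_0\theta s$. Within an epoch, all signals are bounded and $\delta_t\le Cs$.

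For (a), choose $r'>r$ with $H_{G_0}(r')<1$. Take the plan of Lemma 4(a) for $r'$, with $k$ so large that $2C_0\theta\le2^{-r(kN+n)}$. For (b), take the plan of Lemma 4(b) with $\theta=1/(4C_0)$. Its epochs have bounded length and each halves $s$. In both cases, choose $\varepsilon$ last. ∎

**Remark 1 (Disturbances and input rounding).** Suppose a disturbance of norm at most $\bar w\le\varepsilon^2$ enters the dynamics, with $\bar w$ known. It adds a term of norm at most $\bar w/s$ to (6). If each epoch replaces $s$ by $\max\{s,\bar w/\varepsilon\}$, this term is $o(1)$, and the same proof gives $\delta_t\le C\max\{2^{-rt},\bar w\}$. Rounding of the input is one such disturbance. The constants depend on the state quantizer only through the chosen $\tau_i$.

For stable plants, the small prior can be produced by the experiment itself.

**Corollary 1.** Let $r>0$, let $\mathcal K$ be a compact set of generic Schur-stable plants with $H_G(r)<1$, and let $X\subset\mathbb R^n$ be bounded. One bounded experiment gives $\delta_t\le C2^{-rt}$ on a prior containing $\mathcal K\times X$.

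*Proof.* Cover $\mathcal K$ by finitely many open balls of radii $\varepsilon_j/2$, where $\varepsilon_j$ comes from Theorem 1 at the $j$-th center. Take the radii so small that the closure $\mathcal G$ of their union contains only stable controllable plants. Put $\varepsilon=\min_j\varepsilon_j/4$.

Two distinct plants in $\mathcal G$ have different zero-state responses to some input, say in entry $(t,i)$. Scaling that input places $\tau_i$ strictly between the two responses. This test also separates nearby plants with small initial states. By compactness, finitely many tests separate all pairs in $\mathcal G$ at distance at least $\varepsilon$.

Run these tests, with long idle periods before, between and after them. Then $\rho_t\le\varepsilon$ and $\|x_t\|<\varepsilon$. All consistent pairs now lie in one of the priors of Theorem 1, and we continue with its experiment. ∎

## IV. Limits Imposed by Quantization

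Both limits in this section rest on a count of the records that a small uncertainty set can produce.

**Lemma 5.** Let $G_0$ be generic and fix $M$ and $L$. There is $\eta>0$ with the following property, for every $M$-bounded experiment and every $t_0$. Let $E\subset\Omega$ consist of pairs with $\|G-G_0\|\le\eta$ that share their record before $t_0$, and suppose the points $(G,x_{t_0})$ form a set of diameter at most $\eta$. Then $E$ produces at most $2^{n+qL}$ records on the $L$ steps starting at $t_0$.

If all members have the same $G$ and their states $x_{t_0}$ lie on a line, the bound is $2^n(q+1)^L$.

*Proof.* By (G3) and compactness, there is $\eta'>0$ with the following property. No $M$-bounded trajectory with $L$ states, of a plant within $\eta'$ of $G_0$, has more than $n+m(L-1)$ entries within $\eta'$ of a threshold. There are only $nL$ entries, so the number of such entries is at most $n+qL$. Take $\eta'$ smaller than all gaps between thresholds. Choose $\eta\le\eta'$ so that members of $E$ receiving equal inputs stay within $\eta'$ of each other for $L$ steps.

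Arrange the records in a tree. The members at a node have received equal inputs. Call a component *split* if their values do not all lie in one quantizer cell. A split component meets exactly two cells, and every member of the node is within $\eta'$ of the threshold between them. Hence the numbers $k_t$ of split components sum to at most $n+qL$ along each branch.

A node has at most $2^{k_t}$ children, or $k_t+1$ in the collinear case. The number of leaves of a tree is at most the largest product of the numbers of children along a branch. This gives the first bound. In the collinear case the product is at most $(q+1+n/L)^L\le2^n(q+1)^L$. ∎

### A. A Bound on the Rate

**Theorem 2 (Speed limit).** Fix any prior and any bounded experiment. For almost every $(G,x_0)\in\Omega$, every $r>0$ with $\delta_t=O(2^{-rt})$ satisfies $H_G(r)\le q$.

*Proof.* Suppose not. Then there are $r,\gamma,C>0$ and a set $E$ of positive measure on which $G$ is generic, $\delta_t\le C2^{-rt}$, and $H_G(r)\ge q+\gamma$. Fix $L>n/\gamma$. Countably many of the $\eta$-balls of Lemma 5 cover the generic plants, so we may assume the plants in $E$ lie in one of them.

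Since $\delta_t\to0$ uniformly on $E$, Lemma 5 applies at every sufficiently late time. Hence $E$ produces at most $C2^{(q+n/L)t}$ records up to time $t$.

We now use the usual volume argument for data-rate bounds [6]. For a given record, $G$ lies in a ball of radius $C2^{-rt}$. For each such $G$, the difference $y$ of two possible initial states satisfies $\|y\|\le C$ and $\|A^ty\|\le C2^{-rt}$. These initial states have volume at most
$$C\prod_j\min\Big\{1,\frac{2^{-rt}}{\sigma_j(A^t)}\Big\}\le C\,2^{-t\sum_j(r+\log|\lambda_j|)^+}.$$
Here we used Weyl's inequalities $\prod_{j\le k}\sigma_j(A^t)\ge\prod_{j\le k}|\lambda_j|^t$ [13, §3.3]. Each record therefore accounts for measure at most $C2^{-(q+\gamma)t}$ in $E$. So $\operatorname{vol}(E)\le C2^{(n/L-\gamma)t}\to0$, a contradiction. ∎

### B. The Error Floor

Theorem 2 leaves open whether the model alone could be learned while the state remains uncertain. The next theorem excludes this, in the worst case, for sufficiently unstable plants.

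**Theorem 3 (Floor).** Let $G_0$ be generic. Suppose that $h_{G_0}>q$, or that its state matrix $A$ has a real eigenvalue of modulus greater than $q+1$. For every prior $\Omega\ni(G_0,0)$ and every $M$, there is $\rho_*>0$ with the following property. For each $M$-bounded experiment there is $(G_0,x_0)\in\Omega$ whose entire infinite record is also produced by every $G'$ with $\|G'-G_0\|\le\rho_*$, from an initial state allowed by $\Omega$. In particular, $\rho_t\ge\rho_*$ for all $t$.

*Proof.* We construct a trajectory that keeps a fixed distance from all thresholds, and then shadow it with nearby plants.

*Step 1: Setup.* In the first case, let $U$ be the unstable subspace and $\nu=2^{n+qL}$. In the second, let $U$ be the eigenline and $\nu=2^n(q+1)^L$. Put $k=\dim U$. Choose $L$ so that
$$|\det(A^L|_U)|\ge2^{k+2}\nu,\qquad\|A^Ly\|\ge2^{n+4}k\|y\|\quad(y\in U). \tag{7}$$
Take $\eta$ from Lemma 5, small enough that $\Omega$ contains the $\eta$-ball around $(G_0,0)$.

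For a convex body in a translate of $U$, let $V,\Sigma,a,d$ denote its volume, surface area, inradius and diameter, with $\Sigma=2$ if $k=1$. We use the classical facts that $\Sigma$ is monotone under inclusion and that
$$V/\Sigma\le a\le kV/\Sigma,\qquad c\,d\,a^{k-1}\le V\le d^k, \tag{8}$$
where $c>0$ depends only on $k$.

*Step 2: Choosing a record for one block.* Let $S$ be such a body with $d\le\eta$, consisting of states of $G_0$ with a common past record. The next $L$ observations divide $S$ into at most $\nu$ convex pieces. The division takes $nL$ rounds, indexed by $(t,i)$. In each round, every current piece is cut by at most one level set of $y\mapsto(A^ty)_i$. These functionals are nonzero on $U$, by (G2) and the invariance of $U$. We discard pieces of zero volume.

By (G2), any $n+1$ of the functionals have no common nonzero null vector. Apply this to a diameter of $S$ and use compactness. In all but at most $n$ rounds, $S$ has width at least $\kappa d$ in the direction of the functional, where $\kappa>0$ depends only on $A$ and $L$.

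By (4), each cut in such a round adds at most $2kV/(\kappa d)$ to the total surface area of the pieces. There are fewer than $\nu$ cuts in all. Each exceptional round at most doubles the total area. Put $\Lambda=2\nu/\kappa$. If $d\ge\Lambda a$, the final total area is at most
$$2^n\Big(\frac{kV}{a}+\frac{2\nu kV}{\kappa d}\Big)\le\frac{2^{n+1}kV}{a}.$$
In that case, by (8), the pieces of inradius below $a/(2^{n+3}k)$ have total volume at most $V/4$. In every case, the pieces of volume below $V/(4\nu)$ have total volume at most $V/4$. So there is a piece $Z$ with
$$V(Z)\ge\frac V{4\nu},\qquad a(Z)\ge\frac{V(Z)}{\Sigma(S)}\ge\frac a{4\nu k},\qquad a(Z)\ge\frac a{2^{n+3}k}\ \text{ if }d\ge\Lambda a .$$

Shrink the closure of $Z$ by the factor $1/2$ about the center of a largest inscribed ball, obtaining $Z'$. Each point of $Z'$ is the center of an open ball of radius $a(Z)/2$ inside $Z$. Its trajectory therefore stays at least $c_1a$ from all thresholds during the block, where $c_1>0$ depends only on $G_0$ and $L$.

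Propagate $Z'$ for $L$ steps. Intersect the image with the closed ball of radius $\eta/2$ concentric with a largest inscribed ball, and call the result $S^+$. Then $d^+\le\eta$. Since $a\le\eta/2$, (7) gives:

1. $a^+\ge a/\nu$.
2. If $d\ge\Lambda a$, then $a^+\ge a$.
3. Either $V^+\ge V$ or $d^+\ge\eta/2$.

The second alternative in item 3 covers the case in which the intersection removes something.

*Step 3: The inradius stays bounded below.* Iterate Step 2 from the ball $S_0\subset U$ of diameter $\eta/2$ centered at zero. Let $\alpha_j=\min_{l\le j}a_l$. Going back to the last $l\le j$ with $d_l\ge\eta/2$, item 3 and (8) give $V_j\ge c\eta\,\alpha_j^{k-1}$.

Suppose $a_{j+1}<\alpha_j$. Items 2 and 1 give $d_j<\Lambda a_j\le\Lambda\nu a_{j+1}$. Hence
$$c\eta\,a_{j+1}^{k-1}\le V_j\le(\Lambda\nu a_{j+1})^k,\qquad\text{so}\qquad a_{j+1}\ge c\eta(\Lambda\nu)^{-k}.$$
Thus $\inf_ja_j\ge c_2\eta$, with $c_2>0$ independent of the experiment. The initial states leading to the sets $S_j$ along the chosen record form nested nonempty compact sets. A common point $x_0$ has a trajectory that stays at least $c_1c_2\eta$ from every threshold forever.

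*Step 4: Shadowing.* For $G'=[A'\ \ B']$ near $G_0$, put $f_t=(G'-G_0)z_t$. With $\Pi'_\pm$ the spectral projections of $A'$, define
$$e_t=\sum_{0\le s<t}A'^{\,t-1-s}\Pi'_-f_s-\sum_{s\ge t}A'^{\,t-1-s}\Pi'_+f_s .$$
Then $e_{t+1}=A'e_t+f_t$, so $x_t+e_t$ is a trajectory of $G'$ under the same inputs. Since $A$ has no eigenvalue of modulus 1, we have $\sup_t\|e_t\|\le CM\|G'-G_0\|$. If $\|G'-G_0\|$ is at most a small multiple of $\eta$, this trajectory starts in $\Omega$ and has the same quantized values. The experiment then applies the same inputs to it. ∎

**Remark 2.** If $h_{G_0}>n$, we may take $\nu=2^{nL}$ and omit (G3). For a uniform quantizer with step $\epsilon_q\le1$, we may then take $\eta$ proportional to $\epsilon_q$. This gives $\rho_*\ge c\,\epsilon_q$, with $c$ depending only on $G_0$, $\Omega$ and $M$. For such plants, the order $2^{-b}$ obtained in [1] cannot be improved by any $M$-bounded experiment of any length.

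Combining the three theorems gives the main result.

**Theorem 4 (Exact rate and threshold).** Let $G_0$ be generic for a quantizer satisfying Assumption 1.

(a) Let $\min(m,n)=1$. If $h_{G_0}<1$, then $r^*(G_0)$ is the unique root of $H_{G_0}(r)=1$. If $h_{G_0}>1$, the floor of Theorem 3 occurs.

(b) Let $m$ be arbitrary, and let $A$ have exactly one unstable eigenvalue $\lambda$. If $|\lambda|<\min(m,n)+1$, a positive rate is achievable. If $|\lambda|>\min(m,n)+1$, the floor occurs.

*Proof.* If $r$ is achievable, Theorem 2 gives $H_G(r)\le q$ for almost every $G$ near $G_0$, and hence for $G_0$ by continuity. The function $H_{G_0}$ is continuous and strictly increasing. The remaining claims are Theorems 1 and 3. ∎

**Remark 3.** The exact rate concerns $\delta_t$. It is also exact for $\rho_t$ alone when $q=1$ and the spectral radius of $A$ is below $2^{-1/p}$, in which case $r^*=1/p$. Indeed, consistent states then differ by at most $C\|A^t\|+C\rho_t$. A rate above $1/p$ for $\rho_t$ would therefore give one for $\delta_t$.

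## V. Guaranteed Cost Controller from the Identified Set

Fix cost matrices $Q,R\succ0$, and let $P(G)$ be the optimal linear-quadratic cost matrix of $G$. Following [1], a gain $K$ and a matrix $P\succ0$ form a *certificate* at time $t$ if, for every consistent plant,
$$(A'-B'K)^\top P(A'-B'K)-P+Q+K^\top RK\preceq0. \tag{9}$$
The cost of the onboard law $u=-Kx$ from the state $x$ is then at most $x^\top Px$.

**Corollary 2.** (a) Under the experiment of Theorem 1 with rate $r$, for all large $t$ the record yields a certificate with $P\preceq(1+C2^{-rt})P(G)$, where $G$ is the true plant.

(b) Along the record of Theorem 3, every certificate at every time satisfies $\operatorname{tr}P\ge\operatorname{tr}P(G_0)+c$, with $c>0$ independent of the $M$-bounded experiment.

*Proof.* (a) Take a consistent $\hat G$, its optimal gain $K$, and $P=(1+\gamma\rho_t)P(\hat G)$. The left side of (9) is at most $-\gamma\rho_tQ+(1+\gamma\rho_t)C\rho_tI$. With $\gamma=2C/\lambda_{\min}(Q)$, this is negative semidefinite once $\gamma\rho_t\le1$. The claim follows because $P(\cdot)$ is smooth and positive definite near a controllable pair.

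(b) For a fixed small $s>0$, the plant $G'=(1+s)G_0$ is always consistent, so $P\succeq P(G')$. Multiplying a trajectory of $G'$ by $(1+s)^{-t}$ gives a trajectory of $G_0$. The cost does not increase, and it strictly decreases unless $x_1=0$. Thus $P(G')\succeq P(G_0)$.

Equality would force $A-BK_0=0$ for the optimal gain $K_0$ of $G_0$. The identity $RK_0=B^\top P(G_0)(A-BK_0)$ would then give $K_0=0$ and $A=0$, contrary to (G1). ∎

## VI. Examples

The following values come from Theorem 4, not from simulation.

### A. Scalar Plant

For a generic plant with $n=m=1$ and pole $\lambda$,
$$r^*=\min\Big\{\frac12,\ \frac{1-\log|\lambda|}{3}\Big\}\qquad(|\lambda|<2).$$
This holds equally for a one-bit and a sixteen-bit quantizer. For $|\lambda|>2$ the worst-case error stays above a constant times the quantization step.

### B. Mass Spring Damper

The mass-spring-damper of [1] has $p=6$ and poles $e^{-0.1}$ and $e^{-0.15}$. The rate equation reduces to $7r-0.1443=1$. Generic plants near it therefore have $r^*\approx0.163$. Asymptotically, each further certified decimal digit costs about 20 samples, at every word-length.

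### C. A Sampled Unstable Mode

A mode growing as $e^{\omega t}$, sampled with period $T_s$, has pole $e^{\omega T_s}$. Suppose it is the only unstable mode of a generic single-input plant. Then exponential identification is possible for $T_s<(\ln2)/\omega$, and a floor is unavoidable for $T_s>(\ln2)/\omega$.

## VII. Conclusions

For generic single-input plants and nonzero thresholds, we determined the best local rate at which the model and state can be certified through a fixed quantizer. The rate does not depend on the word-length. A worst-case floor is removable when the unstable poles generate less than one bit per sample, and unavoidable when they generate more.

For several inputs, our conditions on the floor match when there is one unstable pole. The exact rate remains open there, as does the general case $\log(q+1)\le h_G\le q$. We have not shown that the experiments can be computed efficiently, and we have not quantified the size of the prior ball.
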